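# Wisdom of Crowds Under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who pool noisy measurements by French–DeGroot averaging can improve their estimates by adjusting their self-confidence. When each agent minimizes the variance of her asymptotic opinion, the Nash equilibria without stubborn agents are known to form a segment of optimal profiles, which attracts the best response dynamics. We ask what remains of this picture when opinions are used after a large but finite number $T$ of rounds.

The answer is governed by the trace of the $T$-th power of the weight matrix. Along odd deadlines, exactly one explicit subinterval of the segment survives. On reversible networks it is a single point, the fastest-mixing optimal profile. When the slowest modes of the network are nonreal, new strict equilibria appear in which the agents listen to each other at rate of order $1/T$, so that extra time does not remove the estimation loss. Best responses started from stubbornness stall in this regime. Finally, there are networks of $n$ agents whose price of anarchy is $1$ without a deadline and at least $n/4$ for every sufficiently long deadline.

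## I. Introduction

A group can estimate a quantity better than its members do, provided that their guesses are pooled with suitable weights (Galton 1907). Under iterated averaging (DeGroot 1974), these weights are dictated by the social network and may be far from suitable (Golub & Jackson 2010).

Self-interest can repair this defect. In the game of Como, Fagnani & Proskurnikov (2022, 2025), each agent chooses the weight of her own opinion so as to minimize the variance of her limiting estimate. The equilibria without stubborn agents form a segment $\mathcal Z^*$, on which everyone obtains the best linear unbiased estimate. There are no other equilibria if the measurement variances are distinct, and asynchronous best responses converge to $\mathcal Z^*$ from every initial profile (Como et al. 2025, Theorems 1 and 3, Corollary 1). Banerjee & Compte (2023, Result 1) also obtain efficient aggregation from strategically chosen updating speeds. A continuous-time counterpart is studied by Baković et al. (2025).

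These results concern infinitely many rounds, so slowness costs nothing. Indeed, the points of $\mathcal Z^*$ differ only in the overall speed of averaging. We keep the model unchanged, except that each agent minimizes her variance at a deadline $T$. One might expect a deadline to push the agents toward the fastest profile, and a long deadline to be nearly harmless. Both expectations can fail.

Finite-time wisdom was investigated by Bullo, Fagnani & Franci (2020) for exogenous weights. Strategically chosen weights are known to be inefficient when messages are corrupted (Banerjee & Compte 2023) or the state changes (Frongillo et al. 2011; Dasaratha et al. 2023). Neither friction is present here. To our knowledge, the game with a deadline has not been analyzed.

### Contributions of this paper

First, we identify the equilibria that survive a long deadline (Theorem 1). The main tool is a trace formula: near $\mathcal Z^*$, the common incentive to speed up is proportional, to leading order, to $\operatorname{tr}W^T-1$, where $W$ is the weight matrix.

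Second, we exhibit equilibria whose loss does not vanish as $T\to\infty$. If the slowest modes are nonreal, such equilibria occur at infinitely many levels of loss. If they are real, a gap separates any such equilibria from the efficient ones (Theorem 2). The variance can be inflated by a factor of order $n$, which is the largest possible order (Theorem 3).

Third, we show that myopic adaptation can stall at a positive loss that does not depend on the deadline (Theorem 4).

Some of the techniques are classical. The trace formula is a solvability condition of Lyapunov–Schmidt type. Invariant order intervals are standard in games with complementarities (Milgrom & Roberts 1990). The accumulation of zeros of power sums where dominant terms have equal modulus goes back to Beraha, Kahane & Weiss (1975).

### Structure of the paper

Section II defines the game. Section III studies best responses, Section IV the Nash equilibria, and Section V the learning dynamics. Section VI gives examples and Section VII concludes. Two preliminary lemmas are proved in the appendices.

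### Notational conventions

A prime denotes transposition, so $W^T$ is always a power. We write $[x]$ for the diagonal matrix with diagonal $x$, and $\mathbf 1$ for the all-one vector. Inequalities and exponentials of vectors are entrywise. The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix norm. Unless stated otherwise, the positive constants $c,C$ depend only on the network and the variances, and may change from line to line.

## II. Problem Setup and Preliminary Results

### A. Distributed estimation in finite time

There are $n\ge2$ agents. The influence matrix $P$ is row-stochastic, irreducible and aperiodic, with invariant distribution $\pi$. The initial opinions $x_i(0)$ are unbiased, uncorrelated measurements of a scalar, with variances $\sigma_i^2>0$. Given a self-confidence profile $z\in[0,1]^n$, opinions evolve as
$$x(t+1)=Wx(t),\qquad W=(I-[z])P+[z].$$
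Agent $i$ is *stubborn* if $z_i=1$. Her variance at the deadline $T$ is
$$v_i=\sum_j (W^T)_{ij}^2\,\sigma_j^2 .$$
The least variance of a linear unbiased estimate is $V_{\min}=(\sum_j\sigma_j^{-2})^{-1}$, attained by the weights $\mu_j=V_{\min}/\sigma_j^2$. Let $\underline\mu=\min_j\mu_j$.

We describe the action of agent $i$ by her *speed*
$$a_i=\frac{1-z_i}{\pi_i\sigma_i^2}\in[0,\bar a_i],\qquad \bar a_i=\frac1{\pi_i\sigma_i^2}.$$
Put $\mathcal A=\prod_i[0,\bar a_i]$ and $\alpha_*=\min_i\bar a_i$. Then
$$W(a)=I-[a]L,\qquad L=[\pi][\sigma^2](I-P),\qquad \mu'L=0 .$$
Minimizing $v_i$ is the same as minimizing the *loss*
$$J_i(a)=\frac{v_i}{V_{\min}}-1=\sum_j\frac{\big((W^T)_{ij}-\mu_j\big)^2}{\mu_j}. \tag{1}$$

Let $m(a)$ be the second smallest entry of $a$, counting repetitions. If $m(a)>0$, then $W(a)$ has a unique invariant distribution $p(a)$. It satisfies $p_j\propto\mu_j/a_j$ if $a>0$, and is concentrated on the stubborn agent otherwise. Without a deadline, every agent then has the loss
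$$J^\infty(a)=\sum_j(p_j(a)-\mu_j)^2/\mu_j ,$$
which vanishes exactly on
$$\mathcal Z^*=\{\alpha\mathbf 1:\ 0<\alpha\le\alpha_*\}.$$

The speed $m(a)$ controls convergence, however different the other speeds are.

**Lemma 1.** *There is $C$ such that, for all $a\in\mathcal A$ and $T\ge1$:*

*(i) if $m(a)>0$, then $\|W(a)^T-\mathbf 1p(a)'\|\le Ce^{-m(a)T/C}$;*

*(ii) if $m(a)\le1/C$, then $\max_iJ_i(a)\ge e^{-Cm(a)T}$.*

*Proof.* See Appendix A. ∎

### B. Two spectral thresholds

Let $\Lambda$ be the multiset of the $n-1$ nonzero eigenvalues of $L$, and set
$$\rho(\alpha)=\max_{\lambda\in\Lambda}|1-\alpha\lambda|,\qquad \gamma=\min_{\lambda\in\Lambda}\operatorname{Re}\lambda .$$
The function $\rho$ is convex and $\rho(\alpha)=1-\gamma\alpha+O(\alpha^2)$. Moreover $\rho(\alpha_*)<1$, since $W(\alpha_*\mathbf 1)$ is primitive. Hence there is $\kappa\in(0,\gamma]$ with
$$\rho(\alpha)\le1-\kappa\alpha,\qquad 0\le\alpha\le\alpha_* .$$

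Call $\lambda$ *dominant* at $\alpha>0$ if $|1-\alpha\lambda|=\rho(\alpha)$. We say that $\alpha$ has *positive type* if $1-\alpha\lambda$ is real and positive for every dominant $\lambda$. *Negative type* is defined in the same way.

**Lemma 2.** *There are $0\le\alpha_1\le\alpha_2\le\infty$, with $\alpha_2>0$, such that the points of positive type form $(0,\alpha_1)$ and those of negative type form $(\alpha_2,\infty)$. At all but finitely many points of $(\alpha_1,\alpha_2)$, the dominant eigenvalues are a single nonreal conjugate pair, possibly repeated.*

*Proof.* See Appendix B. ∎

### C. Problem setup

In the *deadline game*, agent $i$ chooses $a_i\in[0,\bar a_i]$ to minimize $J_i$. Equilibria are in pure strategies. An equilibrium is *strict* if each agent's action is her only best response.

**Definition 1.** A *trap* is a nonempty closed box $\mathcal X\subseteq\mathcal A$ such that, at each profile in $\mathcal X$, every agent has a unique best response, and playing it keeps the profile in $\mathcal X$.

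The losses are continuous, so the best response maps are continuous on a trap. By Brouwer's theorem, every trap contains a strict Nash equilibrium.

**Definition 2.** A profile *survives* odd deadlines if each of its neighborhoods contains a trap for all large odd $T$. It is *eliminated* by odd deadlines if some neighborhood contains no Nash equilibrium for any large odd $T$. The same terms are used for even deadlines.

The set of surviving profiles is closed.

**Problem statement.** We want to know which profiles survive, whether equilibrium losses vanish as $T\to\infty$, and whether best responses still make the crowd wise.

## III. Best-Response Maps and the Trace Formula

### A. Global properties

When the other speeds are positive, let
$$A_i=\sum_{j\ne i}\frac{\mu_j}{a_j},\qquad B_i=\sum_{j\ne i}\frac{\mu_j}{a_j^2},\qquad \beta_i=\frac{A_i}{B_i}.$$
Then $\min\{\beta_i,\bar a_i\}$ is the best response without a deadline (Como et al. 2025, Proposition 3). The number $\beta_i$ is an average of the other speeds with positive weights, and
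$$u\le\beta_i\le u/\underline\mu,\qquad u=\min_{j\ne i}a_j. \tag{2}$$

**Lemma 3.** *(i) There is $C_1\ge1$ such that, if $\tilde a$ arises from $a$ by one best response, then*
$$Tm(\tilde a)\le C_1(1+Tm(a)).$$

*(ii) For every $\delta>0$ there are $K,c>0$ with the following property. If $T\min_{j\ne i}a_j\ge K$, then every action of agent $i$ outside*
$$\big[e^{-\delta}\min\{\beta_i,\bar a_i\},\ e^{\delta}\beta_i\big]$$
*gives her a loss at least $c$ above her minimal loss.*

*Proof.* (i) Let $i$ be the revising agent, and choose $k\ne i$ with $a_k\le m(a)$. The weight $h=(W^T)_{ik}$ is continuous in $a_i$ and vanishes at $a_i=0$. With $\bar\sigma=\max_j\sigma_j$,
$$h^2\sigma_k^2\le v_i\le h^2\sigma_k^2+(1-h)^2\bar\sigma^2 .$$
At $h=h_k:=\bar\sigma^2/(\sigma_k^2+\bar\sigma^2)$, the upper bound equals $h_k\sigma_k^2$. If a best response has $h>h_k$, then the value $h_k$ is also attainable, so $h^2\le h_k$. Thus every best response has $h\le\sqrt{h_k}<1$.

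Suppose that the claimed inequality fails. Then $k$ is the slowest agent in $\tilde a$, all other speeds exceed $C_1a_k$, and $Tm(\tilde a)>C_1$. Lemma 1(i) gives
$$h\ge1-1/(C_1\underline\mu)-Ce^{-C_1/C},$$
a contradiction for large $C_1$.

(ii) Writing $y=1/a_i$, we have $1+J^\infty=(\mu_iy^2+B_i)/(\mu_iy+A_i)^2$, whose derivative in $y$ has the sign of $A_iy-B_i$. Hence $J^\infty$ is strictly decreasing in $a_i$ on $[0,\beta_i]$ and strictly increasing afterwards.

Let $\hat\beta=\min\{\beta_i,\bar a_i\}$. The function $J^\infty$ is invariant under a common rescaling of the speeds. The triple $(\hat\beta/u,\,uA_i,\,u^2B_i)$ stays in a fixed compact subset of $(0,\infty)^3$. Therefore, at every feasible action outside the stated interval, $J^\infty$ exceeds its value at $\hat\beta$ by a uniform positive amount. Finally, $m(a)\ge u$ for every $a_i$, so Lemma 1(i) gives $|J_i-J^\infty|\le Ce^{-K/C}$ uniformly in $a_i$. ∎

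### B. The trace formula

We now work in the cubes
$$\mathcal U(\alpha,\delta)=\{\alpha e^{\eta}:\ \|\eta\|\le\delta\},$$
using (1) to define $J_i$ also outside $\mathcal A$. Let $\partial_j=a_j\,\partial/\partial a_j$ and $F_i=\frac12\partial_iJ_i$. Agent $i$ gains by speeding up when $F_i<0$. Define
$$E^\alpha=W(\alpha\mathbf 1)^T-\mathbf 1\mu',\qquad g_T(\alpha)=\operatorname{tr}E^\alpha=\sum_{\lambda\in\Lambda}(1-\alpha\lambda)^T .$$
For a parameter $s\in(0,\kappa/4]$, put
$$\varepsilon=(\rho(\alpha)+s\alpha)^T\le e^{-3\kappa\alpha T/4}.$$
Implied constants may depend on $s$. We take $s=\kappa/4$ unless another choice is announced.

**Proposition 1.** *There is $\delta_s>0$ such that, uniformly in $0<\alpha\le\alpha_*$, $T\ge1$ and $\|\eta\|\le\delta_s$, we have $\|E^\alpha\|=O(\varepsilon)$ and, at $a=\alpha e^\eta$,*
$$J_i=O(\varepsilon^2+\|\eta\|^2), \tag{3}$$
$$F_i=\mu_i(\eta_i-\mu'\eta)-E^\alpha_{ii}+O(\varepsilon^2+\|\eta\|^2), \tag{4}$$
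$$\partial_jF_i=\mu_i(I_{ij}-\mu_j)+O(\varepsilon+\|\eta\|). \tag{5}$$

*Proof.* Surround the distinct points of $\Lambda$ by disjoint closed discs of radius at most $s$ that avoid $0$, and let $\Gamma$ be their boundary. For complex $\eta$ in a small polydisc, $[e^\eta]L$ has $n-1$ eigenvalues inside $\Gamma$ and a uniformly bounded resolvent on $\Gamma$. Its remaining eigenvalue is $0$, with spectral projection $\mathbf 1p'$, where $p_j=\mu_je^{-\eta_j}/\sum_k\mu_ke^{-\eta_k}$. Thus
$$E:=W(\alpha e^\eta)^T-\mathbf 1p'=\frac1{2\pi\mathrm i}\oint_\Gamma(1-\alpha\zeta)^T\big(\zeta I-[e^\eta]L\big)^{-1}d\zeta=O(\varepsilon).$$
The polydisc does not depend on $\alpha$ or $T$. By Cauchy's estimates, the first and second derivatives of $E$ in $\eta$ are $O(\varepsilon)$ on a smaller one.

From (1),
$$J_i=J^\infty+2\sum_jE_{ij}\frac{p_j-\mu_j}{\mu_j}+\sum_j\frac{E_{ij}^2}{\mu_j}.$$
The analytic functions $p$ and $J^\infty$ of $\eta$ do not depend on $\alpha$ or $T$, and
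$$\frac{p_j-\mu_j}{\mu_j}=\mu'\eta-\eta_j+O(\|\eta\|^2),\qquad J^\infty=\sum_j\mu_j(\eta_j-\mu'\eta)^2+O(\|\eta\|^3).$$
This gives (3), and differentiating twice gives (5). Differentiating once gives
$$F_i=\mu_i(\eta_i-\mu'\eta)+\sum_jE_{ij}(\mu_i-I_{ij})+O(\varepsilon^2+\|\eta\|^2).$$
Since $E\mathbf 1=0$ and $E=E^\alpha+O(\varepsilon\|\eta\|)$, we obtain (4). ∎

**Remark 1.** The entry $E^\alpha_{ii}$ is the surplus weight that agent $i$ has on her own measurement at the deadline. By (4), she wants to be faster than average when it is positive, and slower when it is negative. Not everybody can be faster than average, so the total surplus $g_T$ acts as a force along $\mathcal Z^*$.

**Proposition 2.** *After decreasing $\delta_s$ if necessary, the following holds. Let $a>0$ be a Nash equilibrium, let $\alpha=\min_ja_j$, and assume $a\in\mathcal U(\alpha,\delta_s)$. Then*
$$\max_iJ_i(a)\le C\varepsilon^2,\qquad g_T(\alpha)\ge-C\varepsilon^2 .$$
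*If also $a<\bar a$, then $|g_T(\alpha)|\le C\varepsilon^2$.*

*Proof.* Slowing down is feasible, so $F_i\le0$ for all $i$, with equality if $a_i<\bar a_i$. Write $a=\alpha e^\eta$, so that $\min_j\eta_j=0$. For a fastest agent, $\eta_i-\mu'\eta\ge\underline\mu\|\eta\|$, and (4) yields
$$\underline\mu^2\|\eta\|\le C\varepsilon+C\|\eta\|^2 .$$
For small $\delta_s$ this forces $\|\eta\|=O(\varepsilon)$. Now (3) bounds the losses, and summing (4) over $i$ gives $\sum_iF_i=-g_T(\alpha)+O(\varepsilon^2)$. ∎

To construct equilibria, we use the profiles $b(\alpha)$ with entries
$$b_i(\alpha)=\alpha\exp(E^\alpha_{ii}/\mu_i)=\alpha e^{O(\varepsilon)}.$$
When $\alpha T$ is large, (4) gives the *trace formula*
$$F_i(b(\alpha))=-\mu_i\,g_T(\alpha)+O(\varepsilon^2)\qquad\text{for all }i. \tag{6}$$
Whenever the trace dominates the error, all agents want to move in the same direction. Such profiles serve as barriers.

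**Proposition 3.** *There are $\delta_0,K_0>0$ with the following property. Let $0<\alpha\le\alpha_*$ and $\alpha T\ge K_0$. Let $a^-\le a^+$ belong to $\mathcal U(\alpha,\delta_0)$, with $a^-\in\mathcal A$. Assume that, for each $i$,*
$$F_i(a^-)<0,\qquad\text{and}\qquad F_i(a^+)>0\ \text{ or }\ a_i^+\ge\bar a_i .$$
*Then $\{a\in\mathcal A:\ a^-\le a\le a^+\}$ is a trap.*

*Proof.* By (5), we can choose $\delta_0\le\frac12\min\{1,\delta_s\}$ and $K_0$ such that
$$1/C\le\partial_iF_i\le C,\qquad\partial_jF_i<0\quad(j\ne i)\qquad\text{on }\mathcal U(\alpha,2\delta_0). \tag{7}$$
Let $a$ be in the box. Both $\beta_i$ and $\min\{\beta_i,\bar a_i\}$ lie in $[\alpha e^{-\delta_0},\alpha e^{\delta_0}]$. For large $K_0$, Lemma 3(ii) places all best responses in $[\alpha e^{-2\delta_0},\alpha e^{2\delta_0}]$. On this interval $J_i$ is strictly convex in $\log a_i$, so the best response is unique.

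By (7), $F_i(a_i^-,a_{-i})\le F_i(a^-)<0$, so the best response is at least $a_i^-$. Likewise, either $F_i(a_i^+,a_{-i})\ge F_i(a^+)>0$ or $a_i^+\ge\bar a_i$, so it is at most $a_i^+$. ∎

## IV. The Structure of Nash Equilibria

### A. Equilibria that survive a deadline

Define the nonempty interval
$$\mathcal I=\big[\min\{\alpha_1,\alpha_*\},\ \min\{\alpha_2,\alpha_*\}\big]\setminus\{0\}.$$

**Theorem 1.** *Among the profiles without stubborn agents:*

*(i) those of the form $\alpha\mathbf 1$ with $\alpha\in\mathcal I$ survive odd deadlines, and all others are eliminated;*

*(ii) if $\alpha_1<\alpha_2$, the same holds for even deadlines with $\mathcal I\cup\{\alpha_*\}$ in place of $\mathcal I$;*

*(iii) if $\alpha_1=\alpha_2$, then $\alpha_*\mathbf 1$ survives even deadlines, and all other profiles, except possibly $\alpha_1\mathbf 1$, are eliminated.*

*Proof.* Near any $\alpha\in(0,\alpha_*]$ with $\rho(\alpha)>0$, we choose $s$ such that $(\rho(\alpha)+s\alpha)^2<\rho(\alpha)$. Then $\varepsilon^2=o(\rho^T)$ uniformly near $\alpha$.

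*Elimination.* If $a>0$ is not a multiple of $\mathbf 1$, a fastest agent has $\beta_i<a_i$. Lemma 3(ii) then excludes equilibria near $a$ for large $T$.

Near a point $\alpha$ of positive or negative type, $g_T/\rho^T$ equals $d+o(1)$ or $(-1)^Td+o(1)$, respectively, where $d$ is the multiplicity of the dominant eigenvalue. If $\alpha<\alpha_*$, the last assertion of Proposition 2 eliminates $\alpha\mathbf 1$. If $\alpha_*$ has negative type, the bound $g_T\ge-C\varepsilon^2$ eliminates $\alpha_*\mathbf 1$ for odd deadlines. This proves all the elimination claims.

*Survival.* Fix a parity of $T$. Call a point $\alpha\in(0,\alpha_*)$ with $\rho(\alpha)>0$ *accelerating* if there are $\alpha_T\to\alpha$ with $g_T(\alpha_T)\ge\frac12\rho(\alpha_T)^T$ for large $T$. Call it *braking* if the same holds for $-g_T$.

Points of positive type are accelerating. Points of negative type are accelerating for even $T$ and braking for odd $T$. If a single nonreal pair $\lambda,\bar\lambda$ of multiplicity $d$ dominates, then locally uniformly
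$$g_T(\alpha)/\rho(\alpha)^T=2d\cos(T\vartheta(\alpha))+o(1),\qquad\vartheta(\alpha)=\arg(1-\alpha\lambda). \tag{8}$$
Since $d\vartheta/d\alpha=-\operatorname{Im}\lambda/\rho^2\neq0$, such points are both accelerating and braking.

Suppose that $\alpha<\alpha_*$ has accelerating points $\alpha^-<\alpha$ and braking points $\alpha^+>\alpha$ arbitrarily close to it. By (6), Proposition 3 applies to $a^\pm=b(\alpha_T^\pm)$ for large $T$, so $\alpha\mathbf 1$ survives. By Lemma 2, this covers $\mathcal I\setminus\{\alpha_*\}$ for odd $T$. For even $T$ it covers $(\alpha_1,\min\{\alpha_2,\alpha_*\})$, and hence the closure of that interval.

Finally, suppose that accelerating points accumulate at $\alpha_*$. This is always so for even $T$, and it is so for odd $T$ when $\alpha_*\le\alpha_2$. Take $a^-$ as before. Choose $k$ with $\bar a_k=\alpha_*$, and set $a_k^+=\alpha_*$ and $a_j^+=\alpha_*e^\delta$ for $j\ne k$. By (4),
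$$F_j(a^+)=\mu_j\mu_k\delta+O(\delta^2+\varepsilon)>0\qquad(j\neq k)$$
for small $\delta$ and large $T$. Proposition 3 shows that $\alpha_*\mathbf 1$ survives. ∎

**Corollary 1.** *Suppose that $\Lambda$ is real, as it is when $P$ is reversible. The only profile without stubborn agents that survives odd deadlines is $\alpha\mathbf 1$ with*
$$\alpha=\min\Big\{\alpha_*,\ \frac2{\min\Lambda+\max\Lambda}\Big\},$$
*which is the minimizer of $\rho$ on $(0,\alpha_*]$. If $\min\Lambda<\max\Lambda$, the only one that survives even deadlines is $\alpha_*\mathbf 1$.*

*Proof.* For reversible $P$, the matrix $[\pi](I-P)$ is symmetric, so $L$ is similar to a symmetric matrix. For real $\Lambda$, we have $\rho(\alpha)=\max\{1-\alpha\min\Lambda,\ \alpha\max\Lambda-1\}$. Hence $\alpha_1=\alpha_2=2/(\min\Lambda+\max\Lambda)$, and Theorem 1 applies. If $\min\Lambda<\max\Lambda$ and $T$ is even, then $g_T\ge\rho^T>0$ everywhere, so the elimination argument covers every $\alpha<\alpha_*$. ∎

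**Remark 2.** The value $2/(\min\Lambda+\max\Lambda)$ is the best constant weight of Xiao & Boyd (2004), computed for $L$. Here it is selected by selfish agents. If instead $\mathcal I$ has nonempty interior, (8) produces barriers of alternating direction at distances of order $1/T$. These are exponentially close to $\mathcal Z^*$, so there are at least $cT$ disjoint traps, and as many strict equilibria.

### B. Slow equilibria

By Proposition 2, the equilibria found so far have exponentially small loss. We now look at speeds of order $1/T$.

Call the network *rotational* if all $\lambda\in\Lambda$ with $\operatorname{Re}\lambda=\gamma$ are nonreal, and *diffusive* if all of them are real. Reversible networks are diffusive.

**Lemma 4.** *For a rotational network there is $K$ with the following property. For every $M\geq K$, all sufficiently large $T$ and all $\tau\in[K,M]$, there is a trap $\mathcal X$ such that*
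$$\mathcal U(\tau/T,\delta_0/4)\subseteq\mathcal X\subseteq\mathcal U(\tau/T,\delta_0).$$
*Its corners satisfy $\pm F_i(a^\pm)\ge c$, where $c>0$ may depend on $M$ but not on $T$.*

*Proof.* Take $\alpha=\tau/T$. As $T\to\infty$, uniformly for bounded $\tau$,
$$g_T(\alpha)\to G(\tau):=\sum_{\lambda\in\Lambda}e^{-\tau\lambda},\qquad \varepsilon^2\to e^{-2(\gamma-s)\tau}\le e^{-3\gamma\tau/2}.$$
As $\tau\to\infty$, we have $e^{\gamma\tau}G(\tau)=\varphi(\tau)+o(1)$, where
$$\varphi(\tau)=\sum_{\operatorname{Re}\lambda=\gamma}\cos(\tau\operatorname{Im}\lambda).$$
The function $\varphi$ is almost periodic and nonzero. Its mean is zero because the network is rotational, so it takes both signs. By almost periodicity, there are $c_0,D>0$ such that every interval of length $D$ contains a point where $\varphi\ge c_0$ and a point where $\varphi\le-c_0$.

Choose $\tau^\pm$ within distance $D$ of $\tau e^{\pm\delta_0/2}$ with $\mp\varphi(\tau^\pm)\ge c_0$, and let $a^\pm=b(\tau^\pm/T)$. If $K$ is large, and then $T$ is large given $M$, formula (6) yields
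$$\pm F_i(a^\pm)\ge\tfrac12\mu_ic_0e^{-\gamma\tau^\pm}.$$
For large $K$, each $\log(Ta_i^\pm/\tau)$ is within $\delta_0/4$ of $\pm\delta_0/2$. Both corners are feasible for large $T$, and Proposition 3 applies. ∎

**Theorem 2.** *(i) If the network is rotational, there are $K,C$ such that, for each $\tau\ge K$ and all sufficiently large $T$, the deadline game has a strict Nash equilibrium with*
$$\frac{\tau}{2T}\le a_i\le\frac{2\tau}{T}\quad\text{for all }i,\qquad e^{-C\tau}\le\max_iJ_i\le e^{-\tau/C}.$$

*(ii) If the network is diffusive, there are $\ell,c>0$ such that, for all sufficiently large $T$, every Nash equilibrium satisfies*
$$\max_iJ_i\ge\ell\qquad\text{or}\qquad\max_iJ_i\le e^{-cT}.$$

*Proof.* (i) Take an equilibrium in the trap of Lemma 4. The bounds on the speeds hold because $\delta_0\le1/2$. The lower bound on the loss is Lemma 1(ii). Since $2\delta_0\le\delta_s$, Proposition 2 applies and gives the upper bound for large $K$.

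(ii) Choose $\alpha_0>0$ so small that $\alpha_0e^{\delta_s}<\alpha_*$ and that, for $\alpha\le\alpha_0$, we have $\rho(\alpha)=1-\gamma\alpha>0$ and
$$|1-\alpha\lambda|\le\rho(\alpha)e^{-c\alpha}\quad(\lambda\ne\gamma),\qquad(\rho(\alpha)+s\alpha)^2\le\rho(\alpha)e^{-c\alpha}.$$
Then $g_T(\alpha)/\varepsilon^2\to\infty$ as $\alpha T\to\infty$, uniformly in $\alpha\le\alpha_0$.

Let $a$ be an equilibrium with $\max_iJ_i<\ell$. By Lemma 1(ii), $Tm(a)$ is as large as we wish if $\ell$ is small and $T$ is large. By Lemma 1(i), $p(a)$ is then as close to $\mu$ as we wish. Thus $\alpha=\min_ja_j$ is positive, $a\in\mathcal U(\alpha,\delta_s)$, and $\alpha T$ is large. If $\alpha\le\alpha_0$, then $a<\bar a$, and Proposition 2 is contradicted. Hence $\alpha>\alpha_0$, and the same proposition gives $\max_iJ_i\le Ce^{-\kappa\alpha_0T}$. ∎

In case (i), doubling the deadline can simply halve the speeds: the discussion expands to fill the time available.

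### C. The price of anarchy

Every agent can secure the variance $\sigma_i^2$ by being stubborn. For comparable measurement variances, every equilibrium therefore has $v_i/V_{\min}=O(n)$. This order is attained.

Let $S$ be the cyclic permutation matrix of order three. For $n$ divisible by three, let $P_0$ be block diagonal with $n/3$ blocks $(I+S)/2$.

**Theorem 3.** *There are absolute constants $q_0>0$ and $T_0$ with the following property. Let $P=(1-q)P_0+qR$, where $0<q\le q_0$ and $R$ is any irreducible row-stochastic matrix, and let $1\le\sigma_i^2\le1+q_0$. For every $T\ge T_0$, the deadline game has a trap, and hence a strict Nash equilibrium, in which*
$$v_i\ge\frac n4\,V_{\min}\qquad\text{for every agent }i .$$

*Proof.* A single triangle with unit variances has $\Lambda=\{(1-e^{\pm2\pi\mathrm i/3})/6\}$, so it is rotational. Fix $\tau=K$ and take the trap of Lemma 4. For some $c>0$ independent of $T$, two facts hold when the other agents play in this trap:

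(a) the second derivative of $v_i$ in $\log(1-z_i)$ is at least $c$ on agent $i$'s side of the box;

(b) every action outside that side gives her a variance at least $c$ above her minimum.

Fact (a) follows from (7). For (b), the slopes at the two endpoints have opposite signs and are bounded away from zero, by Lemma 4 and (7). The second derivative is bounded, so both endpoint values exceed the minimum by a constant. Convexity extends this bound to all remaining actions in the range of (7), and Lemma 3(ii) covers the actions beyond that range.

Let $\mathcal X$ be the product of $n/3$ copies of this trap, in the coordinates $z$. Write $W_0$ and $v_i^0$ for the weight matrix and the variances under $P_0$ with unit measurement variances. In $\mathcal X$ we have $1-z_j\le C/T$. All constants below are absolute.

First let $z_{-i}$ come from $\mathcal X$, and let $z_i\in[0,1]$ be arbitrary. The $i$-th row of $W_0^T$ is the law at time $T$ of a walk started at $i$, which at $j$ makes a $P_0$-step with probability $1-z_j$. The expected number of steps made from nodes other than $i$ is at most $C$. Each step from $i$ leaves $i$ with probability $1/2$, and each return requires a step from another node. So the expected number of steps from $i$ is at most $2(1+C)$.

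The walk under $W$ can be coupled to agree with this one until a step uses $R$, which happens with probability $q$ at each step. Therefore $|v_i-v_i^0|\le Cq_0$ uniformly in $z_i$. By (b), all best responses stay in $\mathcal X$ if $q_0$ is small.

Next let $\log(1-z_i)$ be complex, within distance $1$ of its range in $\mathcal X$. Then $\|W\|,\|W_0\|\le1+C/T$ and $\|W-W_0\|\le Cq/T$. Telescoping gives $\|W^T-W_0^T\|\le Cq$, so again $|v_i-v_i^0|\le Cq_0$. By Cauchy's estimates and (a), $v_i$ is strictly convex in $\log(1-z_i)$ on $\mathcal X$ for small $q_0$. Best responses are thus unique, and $\mathcal X$ is a trap.

Each row of $W_0^T$ is supported on three agents, so $v_i^0\ge1/3$. Hence $v_i\ge1/3-Cq_0$ on $\mathcal X$, whereas $V_{\min}\le(1+q_0)/n$. The claim follows for small $q_0$. ∎

**Remark 3.** If the variances are distinct, every equilibrium without a deadline is optimal (Como et al. 2025, Corollary 1). The price of anarchy is then $1$ at $T=\infty$ and at least $n/4$ at every finite $T\ge T_0$.

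The loss is not caused by a slowly mixing network. For $R=\mathbf 1\mathbf 1'/n$ and $q=q_0$, the naive profile $z=0$ gives
$$v_i\le(1+q_0)\big(1/n+(1-q_0)^{2T}\big),$$
which is close to optimal after $O(\log n)$ rounds. With equal variances and $n\ge6$ this network is diffusive, so both alternatives of Theorem 2(ii) occur.

## V. Asynchronous Best Response Dynamics

Fix the deadline $T$. At each revision step $t=0,1,\dots$, an agent is drawn uniformly and independently of the past, and switches to a best response. Ties may be broken by any measurable rule that does not anticipate future draws. Let $a(t)$ be the resulting profile.

Without a deadline, the dynamics with uniform tie-breaking converges to $\mathcal Z^*$ from every initial profile (Como et al. 2025, Theorem 3). With a deadline, the loss can stay bounded away from zero forever.

**Theorem 4.** *Let the network be rotational. For every $\omega>0$ there are $\ell>0$ and $T_0$ such that, for every $T\ge T_0$ and every initial profile with at least two stubborn agents,*
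$$\mathbb P\Big(\max_iJ_i(a(t))\ge\ell\ \text{ for all }t\ge0\Big)\ge1-\omega .$$

*Proof.* We first prove a capture property. There are $N,K_1\ge1$ such that the following holds for each $M$ and all large $T$. From every $a$ with $K_1\le Tm(a)\le M$, some sequence of $N$ activations leads into a trap contained in $\mathcal U(m(a),\delta_0)$, however ties are broken.

Let $m=m(a)$, and choose $k\ne l$ with $a_k\le a_l=m$. Never activate $l$, and sweep repeatedly through the other agents, starting with $k$. Use the variables $y_j=m/a_j$, with $m$ fixed. If each activated agent chose exactly $\beta_i$, her update would be
$$y_i\leftarrow f_i(y)=\frac{\sum_{j\ne i}\mu_jy_j^2}{\sum_{j\ne i}\mu_jy_j}.$$
The first update does not depend on $y_k$, and it leaves $y\in[0,1]^n$ with $y_l=1$. On this set, $f_i$ is an average of the other entries with weight at least $\underline\mu$ on $y_l$. After $r$ sweeps, therefore, $\max_j(1-y_j)\le(1-\underline\mu)^r$. A fixed number $N$ of these updates brings the profile into $\mathcal U(m,\delta_0/8)$.

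The maps $f_i$, $i\ne l$, are uniformly continuous on $\{y\in[0,2]^n:y_l=1\}$. So there is $\delta>0$ such that multiplying each of the $N$ updates by a factor in $[e^{-\delta},e^\delta]$ keeps the updated profiles in this set and still leads into $\mathcal U(m,\delta_0/4)$. By (2), $\beta_i\le M/(\underline\mu T)<\alpha_*$ for large $T$. If $K_1$ is large, Lemma 3(ii) shows inductively that the true best responses are perturbations of this kind. Lemma 4, with $\tau=Tm$, now gives the capture property.

Put $X(t)=Tm(a(t))$, so that $X(0)=0$. Let $M_j=K_1(2C_1)^{j(N+2)}$, and let $\theta_j$ be the first time at which $X\ge M_j$. By Lemma 3(i), $X(\theta_j)\le2C_1M_j$ whenever $\theta_j<\infty$.

Given the history up to $\theta_j$, the next $N$ activations form the capturing sequence with probability $n^{-N}$. In that event, $X\le(2C_1)^{N+1}M_j$ during these steps, and $X\le e^{\delta_0}X(\theta_j)$ forever after. Both bounds are smaller than $M_{j+1}$. Hence, for each fixed $j$ and all large $T$,
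$$\mathbb P(\theta_j<\infty)\le(1-n^{-N})^j .$$
Choose $j$ so that the right side is at most $\omega$. On $\{\theta_j=\infty\}$, Lemma 1(ii) gives the claim with $\ell=e^{-CM_j}$, provided that $T\ge CM_j$. ∎

## VI. Examples

*The network of Como et al. (2025).* Let
$$P=\begin{bmatrix}0&0.1&0.2&0.7\\0.25&0&0.25&0.5\\0.5&0.5&0&0\\0.2&0&0.8&0\end{bmatrix},\qquad \sigma=(0.32,\,0.35,\,0.38,\,0.29).$$
Here $\alpha_*\approx22.6$, and the nontrivial eigenvalues of $W(\alpha_*\mathbf 1)$ are approximately $0.40$ and $0.01\pm0.27\,\mathrm i$. Thus $\alpha_*$ has positive type. For either parity, the only surviving point of $\mathcal Z^*$ is $z\approx(0.42,\,0.51,\,0,\,0.50)$.

*The undirected pentagon.* Give weight $1/2$ to each neighbor, and take unit variances. Then $\alpha_*=5$ and $\alpha_1=\alpha_2=4$. Odd deadlines select $z_i=1/5$ for all $i$, while even deadlines select $z_i=0$.

*The directed ring.* Let each of $n\ge3$ agents with equal variances give weight $1/2$ to herself and to her successor. At the common self-confidence $z$, the eigenvalues of $W$ are $1-w+we^{2\pi\mathrm ik/n}$, with $w=(1-z)/2$. The nonreal pair $k=\pm1$ is dominant for every $z<1$, so all of $\mathcal Z^*$ survives. The network is rotational, so Theorems 2(i) and 4 apply. For $n=3$ and $w=r/T$, the trace $g_T$ tends to $2e^{-3r/2}\cos(\sqrt3\,r/2)$. It is negative when an agent's own measurement is, at the deadline, still on its way around the ring.

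## VII. Conclusions and Future Works

We have shown that the efficiency of self-confidence adaptation is not robust to a deadline, however distant. One scalar, $\operatorname{tr}W^T-1$, determines which optimal equilibria survive. Its oscillations create slow equilibria, which stall the best response dynamics and can cancel all but a bounded part of the benefit of a large crowd.

Two borderline cases are not fully settled: the single point left open in Theorem 1(iii), and networks in which real and nonreal eigenvalues share the smallest real part. We also do not know whether the first alternative of Theorem 2(ii) can occur on a reversible network for arbitrarily long deadlines. Random deadlines, which average the oscillations of the trace, are a natural next case.

## Appendix A. Proof of Lemma 1

Order the agents so that $a_1\le a_2=m\le\dots\le a_n$.

(i) It suffices to find $t\le C/m$ such that some column of $W^t$ is bounded below by a constant $c>0$. Doeblin's bound then gives $\|W^T-\mathbf 1p'\|\le2(1-c)^{\lfloor T/t\rfloor}$.

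Suppose that $m\le\alpha_*/2$. At a node $j\ne1$, the chain with matrix $W$ waits on average $\bar a_j/a_j\le C/m$ rounds for each $P$-step. Its mean hitting time of node $1$ is therefore at most $C_0/m$ from every starting node, for a constant $C_0$. Let $t=\lceil2C_0/m\rceil$. By Markov's inequality, the chain reaches node $1$ by time $t$ with probability at least $1/2$. It then stays there until time $t$ with probability at least $(1-m/\alpha_*)^t\ge c$.

Suppose instead that $m\ge\alpha_*/2$, and take $t=n^2$. If $a>0$, then $W$ is primitive and $W^t>0$ by Wielandt's bound. If $a_1=0$, then node $1$ is absorbing and reachable from every node, so the first column of $W^t$ is positive. The continuous function $\max_k\min_j(W^t)_{jk}$ is thus positive on the compact set $\{a\in\mathcal A:m(a)\ge\alpha_*/2\}$, and has a positive minimum there.

(ii) By continuity we may assume $a>0$. Let $e_r$ be the sum of the principal minors of order $r$ of $[a]L$, with $e_0=1$. Proper principal submatrices of $P$ have spectral radius less than one, so all proper principal minors of $L$ are positive. Hence
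$$e_{n-1}\le Ca_2\cdots a_n,\qquad e_{n-2}\ge a_3\cdots a_n/C .$$
The reciprocals of the nonzero eigenvalues of $[a]L$ sum to $e_{n-2}/e_{n-1}$. So one of these eigenvalues, say $\nu$, satisfies $|\nu|\le C_2m$ for a constant $C_2$.

A left eigenvector $w$ for $\nu$ satisfies $w'\mathbf 1=0$. Thus $(1-\nu)^T$ is an eigenvalue of $W^T-\mathbf 1\mu'$. If $C_2m\le1/2$, the Cauchy–Schwarz inequality gives
$$\max_iJ_i\ge\|W^T-\mathbf 1\mu'\|^2\ge(1-C_2m)^{2T}\ge e^{-4C_2mT}.\qquad∎$$

## Appendix B. Proof of Lemma 2

At a point $\alpha$ of either type there is a single dominant value $\lambda_0$, and all other values are strictly dominated. The two sets of points are therefore open and disjoint.

Let $\lambda\ne\lambda_0$. If $\alpha$ has positive type and $0<t<1$, then
$$|1-t\alpha\lambda|\le1-t+t|1-\alpha\lambda|<1-t\alpha\lambda_0 ,$$
so $t\alpha$ has positive type. If $\alpha$ has negative type and $t>1$, then
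$$|1-t\alpha\lambda|\le t-1+t|1-\alpha\lambda|<t\alpha\lambda_0-1 ,$$
so $t\alpha$ has negative type. This gives the two intervals. Small $\alpha$ cannot have negative type, so $\alpha_2>0$.

Finally, $|1-\alpha\lambda|^2=1-2\alpha\operatorname{Re}\lambda+\alpha^2|\lambda|^2$. Hence two values of $\lambda$ that are neither equal nor conjugate give the same modulus for at most one $\alpha>0$. Also, $\rho$ vanishes at no more than one point. Outside these finitely many points, either $\alpha$ has positive or negative type, or a single nonreal pair is dominant. ∎
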